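# Stable Profiles, Random Budgets: How Far Can Attention Coverage Be Extrapolated?

Claude

*Autonomous unpublished manuscript*

## Abstract

The coverage budget of an attention row is the number of tokens needed to hold a prescribed share of its mass. Yang and Li (2026) found that a profile fitted at 4K tokens misses the 128K budget by more than $1.5\times$, and identified stability across lengths as a missing requirement. We determine what perfect stability would buy. Let the logits be i.i.d. from an arbitrary law that is known and does not depend on length. If a diverging budget can be forecast within a constant factor with probability tending to one, then it is $n^{1-o(1)}$. If instead it has a scaling limit with growth exponent $\theta<1$, then its logarithm fluctuates as $-(1-\theta)$ times a Landau variable, whatever the logit law. This gives the exact success probability of the best forecast. For a square-root budget, a 32-fold extension and a $1.5\times$ tolerance, that probability is asymptotically below $0.34$. Rows at unit log-rank slope realize every exponent in $(0,1)$.

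## 1 Introduction

A compressed key–value cache is often sized before the long context arrives. A natural procedure measures how many tokens carry most of the attention mass at a short length and extrapolates. The procedure is most valuable when that number grows sublinearly.

Yang and Li (2026) relate this *coverage budget* to the decay of the sorted logits. Their bounds change form at log-rank slope one, and they leave that boundary open. They also test an extrapolation from 4K to 128K tokens with tolerance $1.5\times$. It fails, and they conclude that reusing a budget requires a stable profile.

We ask whether stability and a better fit could repair the forecast. We let the logits be independent draws from one law, the same at every length. The forecaster knows that law and sees a prefix of the row. Estimation error and distribution shift are therefore absent.

An obstruction remains. If the kept fraction is to fall as the row grows, new tokens must take mass away from the old ones. Under a fixed law, only rare and very heavy tokens can do so, and their arrival is random. We show that the growth exponent determines both the size and the distribution of this randomness.

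**Contributions.**

1. **Predictable budgets are nearly linear.** For every logit law, a diverging budget that can be reliably forecast within a constant factor is $n^{1-o(1)}$ (Theorem 3.2).
2. **Sublinear growth has a universal law.** All sublinear scaling limits lie in one family with a single shape parameter. For a fixed law and coverage target, only the Landau member is possible (Theorem 3.5). No tail condition is assumed.
3. **The best forecast is explicit.** We compute its limiting success probability and give a rule attaining it (Theorem 3.6).
4. **Unit slope attains the limits.** Rows on this boundary realize every $\theta\in(0,1)$. They also show that $n^{1-o(1)}$ cannot be replaced by $\Omega(n)$ in the first result (Proposition 4.1).

## 2 Related Work

**Budgets across context lengths.** Yang and Li (2026) bound the budget of one realized row and prove that fixed-scale Gaussian logits have a deterministic limiting kept fraction. A second study reports that a generalized-dimension estimate did not extrapolate an 80% budget better than a two-length slope by its registered margin (*What exact recall costs*, 2026). Mudarisov et al. (2026) observe retained sets that grow with context while their fraction falls. These extrapolation and growth findings are empirical. We know of no earlier lower bound that applies to every forecast.

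**Selection for a given row.** Top-$p$ pruning chooses the budget after seeing the scores (Lin et al., 2025). Shi and Gu (2026) find that keeping the largest weights is typically close to the best subset in trained models, which supports coverage as a practical target. Our question is whether its cost can be known in advance.

**Sums and their largest terms.** Goldie (1977) treats empirical Lorenz curves, and Darling (1952) studies the largest term of a heavy-tailed sum. Taleb and Douady (2015) show that measured top shares are biased and change under aggregation. We use the quantile representation familiar from Csörgő, Haeusler and Mason (1988).

Once a regularly varying tail is assumed, a limit law for the budget follows from classical stable convergence (Feller, 1971). Our main step is the converse, which derives the limit law from the growth of the budget. Its tool is Kendall's identity. The closest earlier use of that idea links positivity probabilities of one-sided Lévy processes to regular variation (Bertoin, 1996, Chapter VII).

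## 3 From Stable Profiles to Forecasts: Three Limits

**One-row setup.** Let $\ell_1,\ell_2,\ldots$ be i.i.d. real logits with law $P$. This is the case of a fixed query and i.i.d. keys. The row of length $N$ uses the first $N$ logits and has sorted softmax weights $A_{(1)}\ge\cdots\ge A_{(N)}$. For $\eta\in(0,1)$, its budget is
$$K(N)=\min\Big\{k:\sum_{j\le k}A_{(j)}\ge1-\eta\Big\}.$$
We call the profile *stable* when $P$ and $\eta$ are fixed.

A *forecast from $n$ tokens* is a positive random variable $\widehat K$ determined by $\ell_1,\ldots,\ell_n$ and any data independent of the row. It may depend on $P$. It *passes at tolerance $c>1$* if $1/c\le\widehat K/K(N)\le c$. We write $\Rightarrow$ for convergence in distribution. All proofs are in Appendix A.

### 3.1 A predictable budget is nearly linear

The first limit comes from an inequality that holds at finite lengths.

**Proposition 3.1 (Block inequality).** *Let $N=n_1+\cdots+n_r$ and $u,\varepsilon\in(0,1)$. For every $P$ and $\eta$,*
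$$\Pr\{K(N)>(1-\varepsilon)uN\}\ \ge\ \prod_{i=1}^r\Pr\{K(n_i)>(1+\varepsilon)un_i\}-(r+1)e^{-\varepsilon^2u\min_i n_i/3}.$$

For example, suppose the median budget is the same large number $k$ at lengths $n$ and $rn$. The longer row must still need about $rk$ tokens with probability at least about $2^{-r}$.

**Theorem 3.2 (Predictability forces nearly linear growth).** *Suppose the profile is stable and $K(N)\to\infty$ in probability. If forecasts from $\lfloor N/2\rfloor$ tokens pass at some fixed tolerance with probability tending to one, then*
$$\frac{\log K(N)}{\log N}\to1\quad\text{in probability}.$$

**Remark 3.3 (Sinks and dependence).** The theorem remains true if every row also contains a fixed finite list of deterministic logits, such as sinks. For deterministic forecasts, independence can be dropped. It suffices that the logits are stationary with a continuous marginal, and that every threshold count has variance at most a fixed multiple of its mean.

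### 3.2 Sublinear growth determines the law of the budget

Extrapolating by a power of the length presumes that the budget keeps its distribution after rescaling. We formalize this, allowing the law and the target to depend on a reference length.

**Definition 3.4 (Scaling).** For each $n$, fix a law $P_n$ and a target $\eta_n$, with $\sup_n\eta_n<1$. The budget *scales with exponent $\theta$* if there are $a_n\to\infty$ and a random variable $Y\in(0,\infty)$ such that, under $(P_n,\eta_n)$,
$$K(N_n)/a_n\Rightarrow\lambda^\theta Y\qquad\text{whenever }N_n/n\to\lambda\in(0,\infty).$$

For a stable profile, this holds whenever $K(n)/a_n\Rightarrow Y$ and $a_n\to\infty$ is regularly varying of index $\theta$. The definition allows $Y$ to be constant.

Let $\xi$ be a *Landau variable*, the totally skewed 1-stable variable with $\mathbb Ee^{-s\xi}=s^s$ for $s>0$. For $0<\alpha<1$, let $W_\alpha$ be positive stable with $\mathbb Ee^{-sW_\alpha}=e^{-s^\alpha}$. Define
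$$Z_0\sim\mathrm{Exp}(1),\qquad Z_\alpha=W_\alpha^{-\alpha/(1-\alpha)},\qquad Z_1=e^{-\xi}.$$

**Theorem 3.5 (Classification of sublinear budgets).** *Suppose the budget scales with exponent $\theta<1$.*

*(i) There are $C>0$ and $\alpha\in[0,1]$ such that $Y$ has the law of $CZ_\alpha^{1-\theta}$.*

*(ii) If the profile is stable, then $\alpha=1$, so that*
$$\log\big(K(n)/a_n\big)\Rightarrow\log C-(1-\theta)\xi .$$
*Moreover, the logits have unit tail slope: for every $z$, $\Pr\{\ell_1>x+z\}/\Pr\{\ell_1>x\}\to e^{-z}$ as $x\to\infty$.*

Thus $Y$ is never constant. For stable profiles, every scaling exponent in $(0,1)$ comes from the unit-slope boundary.

### 3.3 The best forecast has an explicit pass probability

**Theorem 3.6 (Exact limit of extrapolation).** *Suppose the profile is stable and the budget scales with exponent $\theta<1$. Fix $t,c>1$, and put $N=\lfloor tn\rfloor$ and $\nu=(1-\theta)(1-1/t)$.*

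*(i) Over all forecasts of $K(N)$ from $n$ tokens,*
$$\lim_{n\to\infty}\ \sup_{\widehat K}\ \Pr\{\widehat K\text{ passes}\}=\max_{x\in\mathbb R}\Pr\Big\{|\xi-x|\le\frac{\log c}{\nu}\Big\}\ \le\ \frac{4\log c}{\pi^2\nu}.$$
*A constant multiple of $a_n^{1-1/t}K(n)^{1/t}$ attains the limit.*

*(ii) With $\mathcal C$ a standard Cauchy variable,*
$$\log\frac{K(N)}{K(n)}\Rightarrow\log t-\nu\log(t-1)+\pi\nu\,\mathcal C .$$
*Hence the best constant multiple of $K(n)$ passes with limiting probability $\frac2\pi\arctan\frac{\log c}{\pi\nu}$.*

The logit law and the coverage target enter these probabilities only through $\theta$. At the extension $t=32$ and tolerance $c=1.5$ used by Yang and Li, the limiting pass probabilities are as follows.

| Growth exponent $\theta$ | Any forecast, at most | Best multiple of $K(n)$ |
|---|---|---|
| 0.25 | 0.23 | 0.11 |
| 0.50 | 0.34 | 0.17 |
| 0.75 | 0.68 | 0.31 |

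## 4 Rows That Attain the Limits

Let $w$ be standard exponential. Logits distributed as $\gamma w$ have gaps $\ell_{(1)}-\ell_{(j)}=\gamma\log j+O_{\Pr}(1)$, so they model log-rank slope $\gamma$. At $\gamma=1$, a lower-order correction controls the growth exponent.

**Proposition 4.1 (The unit-slope boundary).** *Fix $\eta\in(0,1)$ and $\kappa\ge0$, and let $P$ be the law of $w+(\kappa-1)\log(1+w)$.*

*(i) If $\kappa>0$, the budget scales with exponent $\theta=1-\eta^{1/\kappa}$. For $\kappa=1$, with $\gamma_E$ denoting Euler's constant,*
$$K(n)/n^{1-\eta}\Rightarrow e^{-\eta(\xi+1-\gamma_E)}.$$

*(ii) If $\kappa=0$, then $K(n)=(1+o_{\Pr}(1))\,n\exp\{1-(1+\log n)^\eta\}$.*

Part (i) supplies a profile satisfying the hypotheses of Theorem 3.6 for every $\eta$ and every $\theta\in(0,1)$. Part (ii) gives a budget that is predictable and $o(n)$.

**Proposition 4.2 (Above unit slope).** *Let $P$ be the law of $\gamma w$ with $\gamma>1$. Let $1<a_n\to\infty$ with $a_n=o(n)$, and put $\eta_n=a_n^{1-\gamma}$. Then the budget scales with exponent $0$, and $Y$ is a constant multiple of $Z_{1/\gamma}$.*

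So every $\alpha\in(0,1]$ occurs in Theorem 3.5(i). The same variable appears as a small-$\eta$ limit for scaled Gaussian logits in the extended appendix of Yang and Li's arXiv source.

## 5 Discussion

### 5.1 What the limits change

A failed forecast on one row is not by itself evidence of an unstable profile. A stable square-root budget fails the $1.5\times$ test on most rows, even under the best forecast. In this model the budget should be reported as a distribution, or chosen after the scores are seen.

Theorem 3.6(ii) also affects how growth is measured. A two-length slope from one document has a Cauchy limit, so averaging it over a fixed number of independent documents does not narrow that limit. Its median is biased. At $t=2$, the limiting median of $K(2n)/K(n)$ equals $2$ for every $\theta<1$.

Our bounds concern individual rows and do not prevent estimating a population median from many rows. Apart from Proposition 3.1 they are asymptotic. We have run no experiments and do not claim that this mechanism caused the miss measured by Yang and Li. The assumption on the logits matters: the positional profile $\ell_j=-\log j$ has a deterministic budget of order $n^{1-\eta}$.

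### 5.2 Open problems

Three questions remain. The first is the rate of convergence in Theorem 3.6 for natural logit laws. The second is whether the Landau law persists when heavy tokens arrive in clusters. The third is whether, for a stable profile, a nondegenerate limit of $K(n)/a_n$ already forces $a_n$ to vary regularly.

## 6 Conclusion

Under a stable profile, a diverging coverage budget can be reliably forecast only if it is nearly linear. When it scales with a sublinear exponent, that exponent fixes the error distribution of the best forecast. Better fitting cannot reduce this error.

## Appendix A. Proofs

Section A.1 proves the first limit. Section A.2 reduces the budget to a sample mean whose law is explicit at an exponential length. Sections A.3–A.5 prove the classification and the forecasting theorem, and Section A.6 treats the examples.

Write $e^{\ell_j}=Q(U_j)$, where $Q:(0,1)\to(0,\infty)$ is nonincreasing and the $U_j$ are i.i.d. uniform. For $u\in(0,1)$, define
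$$S_N=\sum_{j\le N}Q(U_j),\qquad B_N(u)=\sum_{j\le N,\ U_j>u}Q(U_j),$$
$$C_N(u)=\#\{j\le N:U_j\le u\},\qquad m(u)=\int_u^1Q .$$
The tokens with $U_j\le u$ form a set of heaviest tokens, and they omit weight $B_N(u)$. Therefore
$$E_N(u):=\{K(N)>C_N(u)\}=\{\eta S_N<B_N(u)\}.\tag{1}$$
We will also use
$$\mathbb EB_N(u)=Nm(u),\qquad\operatorname{Var}B_N(u)\le N\int_u^1Q^2\le NQ(u)m(u).\tag{2}$$

### A.1 Predictability forces nearly linear growth

**Proof of Proposition 3.1.** Put $\delta=e^{-\varepsilon^2u\min_in_i/3}$. By the Chernoff bound for the count, event (1) holds on block $i$ with probability at least $\Pr\{K(n_i)>(1+\varepsilon)un_i\}-\delta$. By independence, it holds on all blocks with probability at least the stated product minus $r\delta$.

In that case, adding the inequalities $\eta S<B$ over the blocks gives $E_N(u)$. Finally, $C_N(u)\ge(1-\varepsilon)uN$ except with probability at most $\delta$. ∎

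**Proof of Theorem 3.2.** The budget is symmetric in the logits. Apply the forecasting rule to a disjoint block of $\lfloor N/2\rfloor$ logits, with fresh auxiliary data. This gives an independent copy $\widehat K'$ that passes with the same probability. Hence $\widehat K/\widehat K'\in[c^{-2},c^2]$ with probability tending to one.

Conditioning on $\widehat K'$ gives deterministic $f_N>0$ for which the same holds for $\widehat K/f_N$. With $M=c^3$,
$$\Pr\{f_N/M\le K(N)\le Mf_N\}\to1.$$
In particular, $f_N\to\infty$, and $\rho_N:=f_N/N\le M$ for large $N$.

Fix $r\ge2$, and split $N$ into $r$ blocks whose lengths $n_i$ differ by at most one. Apply Proposition 3.1 with $\varepsilon=1/2$ and $u=\min_i\rho_{n_i}/(2M)$. Every factor tends to one and $u\min_in_i\to\infty$. So $K(N)>uN/2$ with probability tending to one. For all large $N$, this forces
$$\rho_N\ge\frac{\min_i\rho_{n_i}}{4M^2}.$$
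Iterating $\log_rN+O(1)$ times gives $\rho_N=\Omega\big(N^{-\log(4M^2)/\log r}\big)$. Since $r$ is arbitrary, $f_N=N^{1-o(1)}$. ∎

**Proof of Remark 3.3.** Suppose there are $k_0$ extra tokens of total weight $s$. Replace (1) by the event $\{\eta(S_N+s)<B_N(u)\}$. It follows from $K>C_N(u)+k_0$, implies $K>C_N(u)$, and is preserved by joining blocks. The shift $k_0$ is negligible in the preceding proof.

For stationary logits, replace independence of the blocks by a union bound, and Chernoff's inequality by Chebyshev's. The argument from the deterministic $f_N$ onward is unchanged. ∎

### A.2 The sample mean at an exponential length

Let $(R_t)$ be a Lévy process without negative jumps, with $\mathbb Ee^{-\beta R_t}=e^{-t\varphi(\beta)}$. Suppose $yt-R_t$ does not have monotone paths. For $p>0$, let $\beta=\beta(p)$ be the unique positive root of
$$y\beta-\varphi(\beta)=p.\tag{3}$$
We use two standard facts (Bertoin, 1996, Theorem VII.1 and Corollary VII.3). The first-passage time $T_x$ of $yt-R_t$ above $x>0$ satisfies $\mathbb Ee^{-pT_x}=e^{-x\beta}$. It also satisfies Kendall's identity,
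$$t\Pr\{T_x\in dt\}\,dx=x\Pr\{yt-R_t\in dx\}\,dt\qquad(t,x>0).$$

Multiplying by $e^{-pt}/x$ and integrating gives $\int_0^\infty e^{-pt}\Pr\{R_t<yt\}\,dt=\beta'(p)/\beta(p)$. Put $h(\beta)=\varphi(\beta)-\beta\varphi'(\beta)$, and let $\tau$ be an independent exponential time of rate $p$. Differentiating (3) then yields
$$\Pr\{R_\tau<y\tau\}=p\,\partial_p\log\beta=\frac{p}{p+h(\beta)}.\tag{4}$$

Now let tokens arrive as a Poisson process of rate one, with $K(0)=0$. Their total weight is such a process for every $y>0$, with
$$\varphi(\beta)=\int_0^1(1-e^{-\beta Q}),\qquad h(\beta)=\int_0^1\chi(\beta Q),\qquad\chi(z)=1-(1+z)e^{-z}.$$
Here $h$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. Elementary calculus gives
$$z^2e^{-z}\le2\chi(z),\qquad(1-e^{-z})^2\le2\chi(z),\qquad\frac{\varphi(\beta)}{\beta}=\int_\beta^\infty\frac{h(b)}{b^2}\,db.\tag{5}$$

Write $S,B(u),C(u),E(u)$ for the row present at time $\tau$. Replacing $B(u)$ by its conditional mean defines
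$$\bar E(u)=\{\eta S<\tau m(u)\}.$$
Both $E(u)$ and $\bar E(u)$ grow as $u$ decreases.

**Lemma A.1 (Reduction to the sample mean).** *Fix $\varepsilon\in(0,1)$ and put $u'=(1-\varepsilon)u$. Along any sequence of laws and parameters with $\sup\eta<1$ and $k:=u/p\to\infty$,*
$$\Pr\big(E(u)\setminus\bar E(u')\big)+\Pr\big(\bar E(u)\setminus E(u')\big)\to0.$$

**Proof.** Put $x=Q(u)$ and $m=m(u)$. Given $\tau$, the sum $B(u)$ has mean $\tau m$ and variance at most $\tau xm$. Also, $p\tau$ is standard exponential. We split the sequence into two cases.

*Case 1: $m\le\sqrt k\,ux$.* Then $|B(u)-\tau m|=O_{\Pr}(xk^{3/4})$. On the other hand,
$$\tau m(u')-\tau m\ge\varepsilon\tau ux,\qquad B(u')-B(u)\ge x\big(C(u)-C(u')\big),$$
and both lower bounds are of order $xk$ in probability. So $B(u)\le\tau m(u')$ and $\tau m\le B(u')$ with probability tending to one. This proves both claims.

*Case 2: $m>\sqrt k\,ux$.* Then $B(u)=\tau m(1+\Delta)$ with $\Delta=O_{\Pr}(k^{-3/4})$. Put $T=S-B(u)$ and $\rho=(1-\eta)/\eta$, which is bounded away from zero. We have
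$$E(u)=\{T/\tau<\rho m(1+\Delta)\},\qquad\bar E(u)=\{T/\tau<\rho m(1-\Delta/\rho)\}.$$
Up to probability $o(1)$, these events differ only when $|\log(T/(\tau\rho m))|\le k^{-2/3}$.

Apply (4) to the tokens with $U_j\le u$. For the rest of this proof, $\varphi$ and $h$ denote the integrals over $(0,u)$. By (5) and Cauchy–Schwarz, $\beta h'\le2h$ and $\varphi\le\sqrt{2uh}$. Equation (3) gives $\partial_y\beta=-\beta^2/(p+h)$. Hence
$$y\,\partial_y\Pr\{T<y\tau\}=\frac{p\,\beta h'\,(p+\varphi)}{(p+h)^3}\le\frac{p+\varphi}{2(p+h)}\le\frac{1+\sqrt k}{2}.$$
The exceptional interval therefore has probability at most $k^{-2/3}(1+\sqrt k)\to0$. Monotonicity in $u$ finishes the proof. ∎

### A.3 Classification

**Proof of Theorem 3.5(i).** First, $a_n=o(n)$. Otherwise $n/a_n\le M$ along a subsequence. Then $K(N)\le N$ gives $Y\le M\lambda^{1-\theta}$ for every $\lambda>0$, contradicting $Y>0$.

Put
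$$Z=Y^{1/(1-\theta)},\qquad g(s)=1-\mathbb Ee^{-sZ},\qquad H(s)=\frac{s(1-g(s))}{g(s)}.$$
Both $g$ and $H$ are real analytic on $(0,\infty)$. The function $g$ increases from $0$ to $1$, with $g'>0$.

*Step 1: transfer the hypothesis to $h$.* For $q,v>0$, set
$$p=q/n,\qquad u_n(v)=v^{1-\theta}a_n/n,\qquad y_n(v)=m(u_n(v))/\eta_n.$$
Let $\beta_n(q,v)$ be the corresponding root of (3) under $P_n$.

Condition on $\tau=\lambda n$. The row length is independent of the logits and equals $(\lambda+o_{\Pr}(1))n$. Also $C(u_n(v))/a_n\to\lambda v^{1-\theta}$ in probability. So the conditional probability of $E(u_n(v))$ tends to $\Pr\{Z>\lambda v\}$ for all but countably many $\lambda$. Integrating over $\lambda$ gives $\Pr E(u_n(v))\to g(q/v)$.

By Lemma A.1 and the continuity of $g$, also $\Pr\bar E(u_n(v))\to g(q/v)$. The two expressions in (4), with bounded convergence for the integral, now give
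$$nh\big(\beta_n(vs,v)\big)\to vH(s),\qquad\log\frac{\beta_n(vs_2,v)}{\beta_n(vs_1,v)}\to I:=\int_{s_1}^{s_2}\frac{g(s)}s\,ds\tag{6}$$
for $s>0$ and $0<s_1<s_2$. Since $\beta_n$ increases in $q$, the function $H$ is nondecreasing.

*Step 2: use that $I$ does not depend on $v$.* For $x<\log n$, define the increasing function $\Lambda_n$ by $nh(e^{\Lambda_n(x)})=e^x$. Put $D=\log(H(s_2)/H(s_1))$.

Given any real $x$, take $v=e^x/H(s_1)$ in (6). This produces $x_n\to x$ and $x_n'\to x+D$ with $\Lambda_n(x_n')-\Lambda_n(x_n)\to I$. By monotonicity, the increment $\delta_n$ of $\Lambda_n$ over any fixed interval of length $J$ satisfies
$$\limsup\delta_n\le I\ \text{ if }J<D,\qquad\liminf\delta_n\ge I\ \text{ if }J>D.\tag{7}$$

Suppose $H$ is not constant. Then analyticity makes it strictly increasing, so $D>0$. Divide the interval into $\lfloor J/D\rfloor+1$ equal pieces and, when $J>D$, also into $\lceil J/D\rceil-1$ equal pieces. By (7),
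$$I(J/D-1)\le\liminf\delta_n\le\limsup\delta_n\le I(J/D+1).$$
Compare two choices of $(s_1,s_2)$ and let $J\to\infty$. This shows that $D/I$ is a constant $\alpha>0$. Letting $s_2\downarrow s_1$ then gives
$$\Lambda_n(x+J)-\Lambda_n(x)\to J/\alpha.\tag{8}$$
If $H$ is constant, put $\alpha=0$. Since $I$ is unbounded as $s_2\to\infty$, (7) gives (8) with limit $+\infty$.

*Step 3: solve for $g$.* In both cases $D=\alpha I$, that is, $sH'/H=\alpha g$. By the definition of $H$,
$$sg'=g(1-g)(1-\alpha g).\tag{9}$$
Since $g'>0$ and $g$ takes every value in $(0,1)$, we have $\alpha\le1$. Equation (9) is autonomous in $\log s$. Its solutions through the value $1/2$ therefore agree up to rescaling $s$, so $\alpha$ determines the law of $Z$ up to scale.

It remains to check that $Z_\alpha$ satisfies (9). For $Z_0$ we have $H\equiv1$. For $0<\alpha<1$, apply (4) with $\varphi(\beta)=\beta^\alpha$ and $y=1$. For $\alpha=1$, apply it with $\varphi(\beta)=-\beta\log\beta$ and $y=0$.

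In these two cases $R_t/t$ has the law of $t^{1/\alpha-1}W_\alpha$ and of $\xi+\log t$, respectively. Thus $\Pr\{R_t<yt\}=\Pr\{Z_\alpha>t\}$, and (4) gives $H(p)=h(\beta(p))$. Since $h$ is a positive multiple of $\beta^\alpha$, we get $pH'/H=\alpha p\,\partial_p\log\beta=\alpha g$. ∎

For $Z=Z_1$, this computation has $h(\beta)=\beta$, so
$$H(p)\log H(p)=p.\tag{10}$$

### A.4 Stable profiles

The inequality $h(b)\ge u\chi(bQ(u))$ shows that, for any positive sequences $b_n$ and $u_n<1$,
$$nh(b_n)=O(1)\ \text{ and }\ nu_n\to\infty\quad\Longrightarrow\quad b_nQ(u_n)\to0.\tag{11}$$

**Proof of Theorem 3.5(ii).** *Step 1: $\alpha=1$.* The law is now fixed, so $\Lambda_n(x)=\Lambda_1(x-\log n)$. Suppose $\alpha<1$, and choose $\alpha'\in(\alpha,1)$ and $J\in(\alpha/\alpha',1)$.

Every unit interval far enough to the left contains $[-\log n,J-\log n]$ for some large $n$. By (8), $\Lambda_1$ increases by at least $1/\alpha'$ on each such interval. Its domain is $(-\infty,0)$, so there is a constant $M$ with
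$$h(Lb)\le ML^{\alpha'}h(b)\qquad(b>0,\ L\ge1).$$
By (5), $\varphi(Lb)\le ML^{\alpha'}h(b)/(1-\alpha')$.

Take $\beta=\beta_n(1,1)$ and $u=u_n(1)$. Equation (3) gives $\eta\le n\beta m(u)$. For fixed $L$, (6) and (11) give $L\beta Q(u)\le1$ eventually, and then $\varphi(L\beta)\ge L\beta m(u)/2$. Therefore
$$\eta\le\limsup_n\frac{2n\varphi(L\beta)}L\le\frac{2MH(1)}{1-\alpha'}L^{\alpha'-1}.$$
Letting $L\to\infty$ contradicts $\eta>0$.

*Step 2: the total weight has a Landau limit.* Define $b_n$ by $nh(b_n)=1$, and put $d_n=n\varphi(b_n)$. By (8) and monotonicity, $nh(sb_n)\to s$ locally uniformly in $s>0$. By (5), also locally uniformly,
$$n\varphi(sb_n)/s-d_n\to-\log s.\tag{12}$$

Fix $v$ and let $u=u_n(v)$. For each fixed $L$, (11) and the bound $\chi(z)\ge z^2/6$ on $[0,1]$ give $h(Lb_n)\ge\frac16L^2b_n^2\int_u^1Q^2$ eventually. Since $nh(Lb_n)\to L$ and $L$ is arbitrary,
$$nb_n^2\int_u^1Q^2\to0.\tag{13}$$
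Splitting the integral defining $\varphi$ at $u$ and applying Cauchy–Schwarz gives
$$\varphi(b_n)\le\sqrt{2uh(b_n)}+b_n\Big(\int_u^1Q^2\Big)^{1/2}=o(n^{-1/2}).$$
By monotonicity and concavity, the same holds for $\varphi(sb_n)$ with $s$ fixed.

Put $\Xi_N=b_nS_N-Nd_n/n$. If $N/n\to\lambda$, then for every $s>0$,
$$\log\mathbb Ee^{-s\Xi_N}=N\log\big(1-\varphi(sb_n)\big)+sNd_n/n\to\lambda s\log s.$$
Convergence of moment generating functions on an open interval to that of a probability law implies weak convergence (Mukherjea et al., 2006). Hence
$$\Xi_N\Rightarrow\lambda(\xi+\log\lambda).\tag{14}$$

In particular, the positive variable $e^{\ell_1}$ is in the domain of attraction of a 1-stable law. Its tail is therefore regularly varying of index $-1$ (Feller, 1971, Section XVII.5). This is the stated tail property. ∎

### A.5 The optimal forecast

**Proof of Theorem 3.6.** Multiply $a_n$ by a constant so that $Z=e^{-\xi}$. By (6), $s_n:=\beta_n(v,v)/b_n\to vH(1)$. Equations (3), (12) and (10) give
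$$nb_ny_n(v)=\frac{v+n\varphi(s_nb_n)}{s_n}=d_n-\log v+o(1).$$

Let $N/n\to\lambda$. By (2) and (13),
$$b_nB_N(u_n(v))/\eta=Nd_n/n-\lambda\log v+o_{\Pr}(1).$$
For each fixed $v$, identity (1) thus says that
$$\frac{K(N)}{a_n}>\lambda v^{1-\theta}+o_{\Pr}(1)\quad\Longleftrightarrow\quad-\frac{\Xi_N}\lambda>\log v+o_{\Pr}(1).$$
Both $\log(K(N)/a_n)$ and $\Xi_N$ are tight. Applying the equivalence on arbitrarily wide and fine finite grids of $\log v$ yields
$$\log\frac{K(N)}{a_n}=\log\lambda-(1-\theta)\frac{\Xi_N}\lambda+o_{\Pr}(1).\tag{15}$$

Now take $N=\lfloor tn\rfloor$ and set $\xi_n'=(\Xi_N-\Xi_n)/(t-1)-\log(t-1)$. This variable is independent of the first $n$ logits and the auxiliary data, and $\xi_n'\Rightarrow\xi$ by (14). Using (15) at lengths $n$ and $N$,
$$\log\frac{K(N)}{a_n}=\frac1t\log\frac{K(n)}{a_n}+\log t-\nu\log(t-1)-\nu\xi_n'+o_{\Pr}(1).\tag{16}$$

For any $\delta>0$, every forecast therefore passes with probability at most
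$$\sup_x\Pr\{|\xi_n'-x|\le(\log c+\delta)/\nu\}+o(1),$$
where the error term does not depend on the forecast.

The Landau characteristic function has modulus $e^{-\pi|z|/2}$. By Fourier inversion, $\xi$ has a density bounded by $2/\pi^2$. In particular, the distribution functions of $\xi_n'$ converge uniformly. Letting $n\to\infty$ and then $\delta\downarrow0$ proves both upper bounds in (i). To attain the limit, replace $\xi_n'$ in (16) by a maximizing $x$.

For (ii), subtract $\log(K(n)/a_n)$ from (16). The limit is
$$\log t-\nu\log(t-1)+\nu(\xi-\xi'),$$
with $\xi'$ an independent copy of $\xi$. The difference $\xi-\xi'$ has characteristic function $e^{-\pi|z|}$, so it has the law of $\pi\mathcal C$. An interval of given length has the largest Cauchy probability when centered at the median, which gives the arctangent formula. ∎

### A.6 The examples

We use the classical stable limit theorem (Feller, 1971, Section XVII.5) in two cases. If $Q$ is continuous, strictly decreasing and regularly varying of index $-1$ at zero, then
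$$\zeta_n:=\frac{S_n-nm(1/n)}{Q(1/n)}\Rightarrow\xi+1-\gamma_E.$$
The shift comes from $\int_0^\infty(e^{-sx}-1+sx\mathbf 1_{x\le1})x^{-2}dx=s\log s+(\gamma_E-1)s$. If $Q(u)=u^{-\gamma}$ with $\gamma>1$, then $S_n/n^\gamma\Rightarrow M_\gamma W_{1/\gamma}$ for a constant $M_\gamma>0$.

**Proof of Proposition 4.1.** Here $Q(e^{-w})=e^w(1+w)^{\kappa-1}$ and $m(e^{-w})=\int_0^w(1+z)^{\kappa-1}dz$. Define $w_n$ by $m(e^{-w_n})=\eta m(1/n)$, and put $a_n=ne^{-w_n}$ and $L=1+\log n$. Then
$$(1+w_n)^\kappa=\eta L^\kappa+1-\eta\quad(\kappa>0),\qquad1+w_n=L^\eta\quad(\kappa=0).$$
Reading $\eta^{1/0}$ as $0$, we have
$$\vartheta_n:=\frac{dw_n}{d\log n}=\eta\Big(\frac L{1+w_n}\Big)^{\kappa-1}\to\eta^{1/\kappa}=:1-\theta.$$
So $a_n$ is regularly varying of index $\theta>0$.

Fix $z\ne0$ and take $u=e^{-w_n-z}$. Then $C_n(u)/a_n\to e^{-z}$ in probability, and
$$nm(u)/\eta-nm(1/n)=(z+o(1))\,Q(1/n)/\vartheta_n.$$
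By (2), $\operatorname{Var}B_n(u)\le n^{2-\theta+o(1)}=o(Q(1/n)^2)$. Hence $E_n(u)$ is the event $\{\vartheta_n\zeta_n<z+o_{\Pr}(1)\}$. By (1),
$$\log\big(a_n/K(n)\big)\Rightarrow(1-\theta)(\xi+1-\gamma_E).$$
For $\kappa=1$ we have $a_n=n^{1-\eta}$. For $\kappa=0$ the limit is zero and $a_n=ne^{1-L^\eta}$. ∎

**Proof of Proposition 4.2.** Let $N/n\to\lambda$, fix $z>0$, and take $u=za_n/N\to0$. Then $C_N(u)/a_n\to z$ in probability, and $m(u)\sim u^{1-\gamma}/(\gamma-1)$. By (2), the relative variance of $B_N(u)$ is $O(1/a_n)$. So
$$B_N(u)/\eta_n=(1+o_{\Pr}(1))\,N^\gamma z^{1-\gamma}/(\gamma-1).$$
By (1),
$$\Pr\{K(N)>za_n\}\to\Pr\{(\gamma-1)M_\gamma W_{1/\gamma}<z^{1-\gamma}\}.$$
This limit does not depend on $\lambda$. It is the survival function of a constant multiple of $W_{1/\gamma}^{-1/(\gamma-1)}=Z_{1/\gamma}$. ∎
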